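# Gradient-Free Stochastic Convex Optimization with Functional Constraints: Scalar Oracles, Additive Work, and Low Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat a convex stochastic program in $\mathbb R^d$ with $m$ expectation constraints, where one query evaluates a *single* component at two points on a common sample. Let $\kappa=MD/\varepsilon$, with $M$ the root-mean-square Lipschitz modulus, $D$ the diameter, and $\varepsilon$ the accuracy. In the nonsmooth regime, the accelerated method of Abronin, Gasnikov, and Dvinskikh needs $\mathcal O(d^{1/4}\kappa)$ sequential rounds and $\widetilde{\mathcal O}(md\kappa^2)$ such queries. Those authors conjectured that the true query cost is additive in $d$ and $m$. We prove the conjecture and reduce the depth at the same time. Our method uses $\widetilde{\mathcal O}((d+m)\kappa^2+m\sigma^2/\varepsilon^2)$ scalar queries, where $\sigma^2$ bounds the variance of the constraint values at one point, and
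$$\widetilde{\mathcal O}\big(\min\{\kappa^2,\ d^{1/3}\kappa^{2/3},\ d^{2/3}\}\big)$$
rounds. It requires no Slater condition and only second moments. A lower bound matches the query count up to logarithms. For smooth data we keep the depth $\widetilde{\mathcal O}(\varepsilon^{-1/2})$ and lower the scalar work from $md/\varepsilon^2$ to $(d+m)/\varepsilon^2+md/\varepsilon$.

**Keywords:** zeroth-order oracle; functional constraints; componentwise queries; parallel complexity; sliding; Gaussian smoothing.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in X}\ f_0(x):=\mathbb E F_0(x,\xi)\quad\text{subject to}\quad f_i(x):=\mathbb E F_i(x,\xi)\le0,\quad i=1,\dots,m, \tag{1}$$
where $X\subset\mathbb R^d$ is compact and convex, the $f_i$ are convex, and only values of the $F_i$ can be observed. We measure the *work*, which is the number of queries, and the *depth*, which is the number of rounds of simultaneous queries.

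With componentwise access, the method of [Nguyen, Balasubramanian, 2023] has work $\mathcal O((m+1)d/\varepsilon^2)$. The closest result to ours is Theorem 3 of [Abronin et al., 2026a] with its corollaries. Under a Slater condition, their method PB–ACGD-S uses $\widetilde{\mathcal O}(d/\varepsilon^2)$ evaluations of the whole vector $(F_0,\dots,F_m)$, hence $\widetilde{\mathcal O}(md/\varepsilon^2)$ scalar evaluations. Its depth is $\mathcal O(\varepsilon^{-1/2})$ for smooth data and $\mathcal O(d^{1/4}/\varepsilon)$ otherwise, as in the unconstrained result of [Gasnikov et al., 2022]. Their Appendix B conjectures the scalar complexity $\widetilde\Theta((d+m)/\varepsilon^2)$. The later paper [Abronin et al., 2026b] allows random Lipschitz moduli. It records $d^{1/4}/\varepsilon$ as the best known depth for two-point feedback and asks whether ball acceleration works with this oracle.

Stronger oracles give the two desired improvements separately. Without functional constraints, stochastic gradients allow depth $\widetilde{\mathcal O}(d^{1/3}\kappa^{2/3})$ [Carmon et al., 2023, Jambulapati et al., 2024]; see [Bubeck et al., 2019] for the origin of this rate and [Nie et al., 2026] for $\ell_p$ extensions. Sample bounds additive in $m$ are known for group distributionally robust optimization [Haghtalab et al., 2022, Carmon, Hausler, 2022, Zhang et al., 2023]. They rely on choosing the queried component adaptively, which competes with low depth. In multi-distribution learning, where a sample reveals its entire loss function, lazy resampling gives additive cost in $\widetilde{\mathcal O}(\sqrt m)$ sampling rounds [Haghtalab et al., 2025].

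We obtain both improvements from scalar function values. Theorem 2 gives
$$Q_{\rm cmp}=\widetilde{\mathcal O}\Big(\frac{(d+m)M^2D^2+m\sigma^2}{\varepsilon^2}\Big),\qquad N_{\rm seq}=\widetilde{\mathcal O}\big(\min\{\kappa^2,\ d^{1/3}\kappa^{2/3},\ d^{2/3}\}\big). \tag{2}$$
For example, if $m=\kappa=d$ and $\sigma\le MD$, the scalar work drops from $d^4$ to $d^3$ and the depth from $d^{5/4}$ to $d^{2/3}$, up to logarithms. Theorem 3 treats smooth data, and Proposition 2 shows that the work in (2) is nearly optimal.

We keep the phase-wise sample banks of [Abronin et al., 2026a], which build on sliding [Lan, 2016, Zhang, Lan, 2025], but use a different recurrence. A phase ends when the iterates have moved too far for its bank to be useful. The state is then pulled halfway back, as in the Lookahead optimizer [Zhang et al., 2019]. Our main observation is that this half-step adds the squared displacement of the phase to the left side of the regret inequality. One estimate therefore limits how often the query points, the smoothing covariance, and the distribution of queried components must be renewed. Other borrowed tools are credited where they are used.

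## 2 Setting, accuracy, and oracle accounting

Vector norms are Euclidean. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. We assume $d,m\ge1$ and $\kappa=MD/\varepsilon\ge2$. The symbol $\widetilde{\mathcal O}$ hides only universal constants and powers of $\log(dm\kappa/\beta)$, where $\beta$ is the failure probability.

### 2.1 Standing assumptions

Let $X$ have diameter at most $D$, fix a known $x_0\in X$, and put $\mathcal D:=\{x:\operatorname{dist}(x,X)\le D\}$.

**Assumption 1 (Convexity and paired second moments).** Problem (1) is feasible. For $i=0,\dots,m$, the function $f_i$ is finite and convex on $\mathcal D$, and
$$|F_i(x,\xi)-F_i(x',\xi)|\le \mathsf M_i(\xi)\|x-x'\|\quad(x,x'\in\mathcal D),\qquad \mathbb E\,\mathsf M_i(\xi)^2\le M^2 .$$

**Assumption 2 (Value noise at one point).** $\operatorname{Var}F_i(x_0,\xi)\le\sigma^2$ for $i=1,\dots,m$.

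**Assumption 3 (Smoothness, only when invoked).** Each $f_i$ has an $L$-Lipschitz gradient on the interior of $\mathcal D$.

The accelerated theorem of [Abronin et al., 2026a] assumes more: convex sample functions with deterministic moduli, an oracle neighborhood of radius greater than $2D$, and a known Slater point.

**Definition 1 (Accuracy).** Let $x^\star$ solve (1). A point $\widehat x\in X$ is an *$\varepsilon$-solution* if $f_0(\widehat x)-f_0(x^\star)$ and $\max_{i\ge1}[f_i(\widehat x)]_+$ are at most $\varepsilon$. A random point is an *expected $\varepsilon$-solution* if their expectations are at most $\varepsilon$.

### 2.2 Two oracle models

**Definition 2 (Paired queries).** A *scalar query* specifies $i$ and $x,x'\in\mathcal D$, and returns $F_i(x,\xi)$ and $F_i(x',\xi)$ for one fresh sample $\xi$. A *vector query* returns these values for all $i$. Their numbers are $Q_{\rm cmp}$ and $Q_{\rm vec}$. The queries of a round may depend only on earlier rounds and on internal randomness, and $N_{\rm seq}$ counts the rounds.

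In the scalar model, no sample is shared between components.

### 2.3 Normalization

Except in Theorems 2–3 and Proposition 2, we rescale so that $M=D=1$ and $\varepsilon=1/\kappa$. Set
$$\ell:=C_0\log\big(2d(m+1)/\varepsilon\big),$$
with $C_0$ a sufficiently large universal constant. The letter $C$ denotes universal constants independent of $C_0$.

For the analysis we extend the data to $\mathbb R^d$. With $\Pi$ denoting Euclidean projection, put
$$\bar f_i(x)=\min_{v\in\mathcal D}\{f_i(v)+\|x-v\|\},\qquad \bar F_i(x,\xi)=\bar f_i(x)+F_i(\Pi_{\mathcal D}x,\xi)-f_i(\Pi_{\mathcal D}x).$$
These functions agree with $f_i$ and $F_i$ on $\mathcal D$. The mean $\mathbb E\bar F_i=\bar f_i$ is convex and $1$-Lipschitz, and $\bar F_i(\cdot,\xi)$ has modulus $\mathsf M_i(\xi)+2$. We drop the bars. The algorithm never queries outside $\mathcal D$.

## 3 Lifted smoothing and componentwise estimation

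Section 5.3 reduces (1) to minimizing over $X$ functions of the form
$$g(x):=\max_{0\le i\le m}g_i(x),\qquad g_i(x):=f_i(x)-f_i(x_0)+b_i, \tag{3}$$
with known $b_i\in[-1,1]$. Fix a minimizer $x^\circ\in X$ and put $g^\circ=g(x^\circ)$.

### 3.1 Smoothing with a variable covariance

A *frame* is a pair $(a,B)$ with $a\in X$, $B\succ0$, and $\|B\|\le2$. Fix a frame, a ratio $R\ge\ell\sqrt d$, and $\lambda\in\{0,1/\ell\}$. The lifted variable $\theta=(u,P)$ ranges over $\Theta=U\times\mathcal P$, where
$$U=\{u:\|u\|\le1,\ a+Bu\in X\},\qquad \mathcal P=\{P\in\mathbb R^{d\times d}:P\succeq0,\ \operatorname{tr}P\le1\}.$$
For independent $z,w\sim N(0,I_d)$ define
$$Y(\theta;z,w)=a+B\big(u+\lambda Pz+w/R\big),\qquad \phi_i(\theta)=\mathbb E\,g_i(Y(\theta;z,w)),\qquad \Phi=\max_i\phi_i. \tag{4}$$
Each $\phi_i$ is convex and differentiable, with $\|\nabla_u\phi_i\|\le2$ and $\|\nabla_P\phi_i\|_F\le2$. Gradients in $P$ are taken among symmetric matrices. Jensen's inequality gives
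$$g^\circ\le g(a+Bu)\le\Phi(\theta). \tag{5}$$
Joint convexity in a mean and a covariance factor, together with the log-determinant regularization used below, is familiar from Gaussian variational inference [Challis, Barber, 2013].

### 3.2 Secant functions

For $\bar\theta\in\Theta$ and $\tau\in(0,1]$, let
$$H_i(\theta):=\phi_i(\bar\theta)+\tau^{-1}\big[\phi_i(\bar\theta+\tau(\theta-\bar\theta))-\phi_i(\bar\theta)\big]. \tag{6}$$
This function involves $\phi_i$ only near $\bar\theta$, which will be the running average. Queries near the running average also underlie anytime online-to-batch conversion [Cutkosky, 2019].

**Lemma 1 (Secant inequalities).** *The function $H_i$ is convex and $H_i\le\phi_i$ on $\Theta$. If $A\ge0$, $n\ge1$, $n/(A+n)\le\tau$, and $\theta_1,\dots,\theta_n\in\Theta$, then*
$$(A+n)\,\phi_i\Big(\frac{A\bar\theta+\sum_s\theta_s}{A+n}\Big)\le A\phi_i(\bar\theta)+\sum_{s=1}^nH_i(\theta_s).$$

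Allowing $n/(A+n)<\tau$ lets a phase stop early. This plays the role of momentum damping in [Carmon et al., 2022].

### 3.3 One probe serves a neighborhood

Fix an *anchor* $\theta^0=(u^0,P^0)\in\Theta$ and put $c=\bar\theta+\tau(\theta^0-\bar\theta)$. A *probe* of component $i$ draws independent $z,w,w'\sim N(0,I_d)$ and spends three paired queries on
$$\begin{aligned}
\Delta_i&=F_i(Y(c;z,w),\xi)-F_i(Y(c;z,w'),\xi),\\
\widehat H_i^0&=b_i+F_i(Y(\bar\theta;z,w),\xi')-F_i(x_0,\xi')+\tau^{-1}\big[F_i(Y(c;z,w),\xi'')-F_i(Y(\bar\theta;z,w),\xi'')\big].
\end{aligned}$$
For a point $\theta=(u,P)$ supplied later, set
$$\delta=R\tau\big(u-u^0+\lambda(P-P^0)z\big),\qquad \omega=\exp\big(\langle\delta,w\rangle-\|\delta\|^2/2\big).$$
The *reweighted estimators* of the value and the two partial gradients are
$$\widehat H_i=\widehat H_i^0+\frac{\Delta_i(\omega-1)}{\tau},\qquad \widehat\gamma_i=R\Delta_i\,\omega\,(w-\delta),\qquad \widehat\Gamma_i=\frac\lambda2\big(\widehat\gamma_iz^\top+z\widehat\gamma_i^\top\big). \tag{7}$$
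They adapt the Gaussian reweighting of [Bubeck et al., 2019, Carmon et al., 2023] to value feedback. For smooth data, with $\lambda=0$ and $B=I$, we instead use the *linearized estimators*
$$\widehat\gamma_i=R\Delta_iw,\qquad \widehat H_i=\widehat H_i^0+\langle\widehat\gamma_i,u-u^0\rangle,\qquad\widehat\Gamma_i=0. \tag{8}$$
Let $l_i$ be the affine tangent of $H_i$, taken at $\theta$ for (7) and at $\theta^0$ for (8).

**Lemma 2 (Probe moments).** *Use either (8), or (7) under the condition*
$$r:=R\tau\big(\|u-u^0\|+\|P-P^0\|_F\big)\le1/16. \tag{9}$$
*Then $\mathbb E\widehat H_i=l_i(\theta)$, $\mathbb E(\widehat\gamma_i,\widehat\Gamma_i)=\nabla l_i$, and*
$$\mathbb E\widehat H_i^2\le C,\qquad\mathbb E\|\widehat\gamma_i\|^2\le Cd,\qquad\mathbb E\widehat\Gamma_i^2\preceq Cd\,I.$$
*For (8), Assumption 3 gives $H_i(\theta)-l_i(\theta)\le L\tau\|u-u^0\|^2/2+4e^{-\ell}$.*

### 3.4 Sampling components before their weights are known

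We need $\sum_iy_i\nabla l_i$ for a probability vector $y$ that is unknown when the queries are issued. Only an earlier vector $y^0>0$ is available at that time.

**Definition 3 (Packet).** Fix $p\in\{1,\dots,d\}$. A *sweep* probes each of the $m+1$ components once. A *packet* consists of $p$ sweeps and $d$ single probes, whose indices $I_1,\dots,I_d$ are drawn from $y^0$. These $d+p$ objects are independent. Dependence within a sweep is unrestricted.

A packet costs $3(d+p(m+1))$ scalar queries. It costs $3(d+p)$ vector queries if the probes of each sweep share their random draws.

Split $y=y'+y''$, where $y_i'=\min\{y_i,2y_i^0\}$, and define
$$(\gamma,\Gamma)=\frac1d\sum_{j=1}^d\frac{y'_{I_j}}{y^0_{I_j}}\,(\widehat\gamma_{I_j},\widehat\Gamma_{I_j})^{\text{probe }j}+\frac1p\sum_{j=1}^p\sum_{i=0}^my_i''\,(\widehat\gamma_i,\widehat\Gamma_i)^{\text{sweep }j}. \tag{10}$$
The single probes cover the mass anticipated by $y^0$, and the sweeps cover the remainder.

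**Lemma 3 (Packet moments).** *In the setting of Lemma 2, suppose $\|\sqrt y-\sqrt{y^0}\|^2\le\sqrt{p/d}$, with coordinatewise square roots. Then*
$$\mathbb E(\gamma,\Gamma)=\sum_iy_i\nabla l_i,\qquad\mathbb E\|\gamma\|^2\le C,\qquad\mathbb E\Gamma^2\preceq CI.$$

## 4 Acceleration via half-step sliding

### 4.1 Geometry and updates

The state is $(u,Z,\zeta)$, with $u\in U$, $Z$ a symmetric $d\times d$ matrix, and $\zeta\in\mathbb R^{m+1}$. It determines
$$P=\frac{e^Z}{1+\operatorname{tr}e^Z},\qquad y_i=\frac{e^{\zeta_i}}{\sum_je^{\zeta_j}}.$$
We use matrix exponentiated gradient steps [Tsuda et al., 2005]. To work with second moments only, we apply the influence function of [Catoni, 2012],
$$\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2),$$
which acts on matrices spectrally, as in [Minsker, 2018].

Fix $\Lambda=10^4d$ and $\nu\in[0,1]$, and let $W(P)=\frac{\nu\Lambda}{d}(I+\Lambda P)^{-1}$. This is the gradient of $\frac\nu d\log\det(I+\Lambda P)$. One *slot* consumes one packet and performs
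$$u\leftarrow\Pi_U(u-\eta\gamma),\qquad Z\leftarrow Z+\psi\big(\eta(W(P)-\Gamma)\big),\qquad\zeta_i\leftarrow\zeta_i+\psi(\eta\widehat H_i). \tag{11}$$
All estimates refer to the state before the update, and $\widehat H_i$ comes from the first sweep. The displacement from the anchor is
$$\mathfrak m=\|u-u^0\|^2+\|P^{1/2}-(P^0)^{1/2}\|_F^2+\|\sqrt y-\sqrt{y^0}\|^2.$$

### 4.2 Algorithm

**Algorithm 1 (Half-step sliding).**

*Input:* a frame $(a,B)$ and parameters $R,\lambda,\nu,p,K$.

1. Set $T=\lceil\ell^8/\varepsilon^2\rceil$, $\eta=T^{-1/2}$, $A=0$, $(u,Z,\zeta)=(0,0,0)$, and $\bar\theta=(u,P)$.
2. While $A<T$, run a phase:
   - **(a)** Save the state as $(u^0,Z^0,\zeta^0)$, with associated $\theta^0$ and $y^0$. Set $S=\max\{1,\lfloor A/K\rfloor\}$ and $\tau=S/(A+S)$.
   - **(b)** In one round, query a bank of $S$ independent packets for $(\bar\theta,\tau,\theta^0,y^0)$.
   - **(c)** For $n=1,2,\dots$, record $\theta_{A+n}=(u,P)$ and $y_{A+n}=y$, then apply (11) with packet $n$. Stop once $\mathfrak m>1/K$, $n=S$, or $A+n=T$.
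   - **(d)** Set $\bar\theta\leftarrow(A\bar\theta+\sum_{s=1}^n\theta_{A+s})/(A+n)$ and $A\leftarrow A+n$. Discard the unused packets.
   - **(e)** Replace $(u,Z,\zeta)$ by $\frac12(u^0+u,\ Z^0+Z,\ \zeta^0+\zeta)$.

*Output:* $\bar\theta=(\bar u,\bar P)$.

*Safeguard:* return the current $\bar\theta$ if the number of phases would exceed $5K\ell^3$ or a query point would lie outside $\mathcal D$.

### 4.3 Regret with half-steps

In the next lemma, the slots $1,\dots,T$ are divided into consecutive phases. The decision to end a phase after slot $t$ is measurable with respect to $\mathcal F_t$, for some filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The state starts at zero. After phase $k$ it is replaced by the midpoint of its values at the start and end of that phase, marked by superscripts $0$ and ${\rm e}$. A subscript $t$ marks the state before slot $t$.

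**Lemma 4 (Regret controls displacement).**

*(a) Let $u\leftarrow\Pi_U(u-\eta\gamma_t)$, with adapted $\gamma_t$ and $\mathbb E_t\|\gamma_t\|^2\le V$. Then*
$$\mathbb E\Big[\max_{u'\in U}\eta\sum_t\langle\mathbb E_t\gamma_t,u_t-u'\rangle+\frac14\sum_k\|u_k^{\rm e}-u_k^0\|^2\Big]\le2+\eta^2TV.$$

*(b) Let $Z\leftarrow Z+\psi(\eta G_t)$, with adapted symmetric $q\times q$ matrices $G_t$ and $\mathbb E_tG_t^2\preceq VI$. Put $\rho=e^Z/\operatorname{tr}e^Z$. Then*
$$\mathbb E\Big[\max_{\rho'\succeq0,\ \operatorname{tr}\rho'=1}\eta\sum_t\langle\mathbb E_tG_t,\rho'-\rho_t\rangle+\sum_k\big\|(\rho_k^{\rm e})^{1/2}-(\rho_k^0)^{1/2}\big\|_F^2\Big]\le3\log q+\eta^2TV.$$

### 4.4 Certificate and oracle cost

Define
$$\mathcal C(\bar\theta):=\max_{\theta'=(u',P')\in\Theta}\Big\{\Phi(\bar\theta)-\Phi(\theta')+\nu\Big[\tfrac1d\operatorname{tr}\big((I+\Lambda\bar P)^{-1}(I+\Lambda P')\big)-1\Big]\Big\}. \tag{12}$$
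The choice $\theta'=\bar\theta$ shows that $\mathcal C(\bar\theta)\ge0$. For $\nu=0$ it is the optimality gap of $\Phi$. For $\nu>0$ the trace term will also locate $x^\circ$.

**Theorem 1 (Half-step sliding).** *Let Assumption 1 hold and $K\ge\sqrt{d/p}$. Suppose that either*

*(i) the estimators (7) are used and $K\ge16R^{2/3}$; or*

*(ii) Assumption 3 holds, $\lambda=0$, $B=I$, the estimators (8) are used, and $K\ge\ell^2\sqrt{L/\varepsilon}$.*

*Then Algorithm 1 uses at most $\min\{T,5K\ell^3\}$ rounds and $6\ell^3T$ packets. With probability at least $1-1/(2\ell)$, its output satisfies $\mathcal C(\bar\theta)\le\varepsilon/\ell$.*

The exponent $2/3$ is that of ball acceleration [Carmon et al., 2020]. Here it is obtained without solving proximal subproblems.

## 5 Frame adaptation and the constrained rates

### 5.1 Updating the frame

With the fixed frame $(x_0,I)$, the smoothing bias bound $\sqrt d/R$ calls for $R\gtrsim\sqrt d/\varepsilon$. Learning the frame lets us keep $R=\ell\Lambda$ at every accuracy.

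**Definition 4 (Adapted frame).** For $R=\ell\Lambda$, a frame $(a,B)$ is *$\alpha$-adapted* if
$$\|B^{-1}(x^\circ-a)\|\le1,\qquad\max_i\mathbb E\,g_i(a+8Bw/R)\le g^\circ+\alpha.$$

**Lemma 5 (Halving the error).** *Let $\lambda=1/\ell$, $R=\ell\Lambda$, $8\varepsilon/\ell\le\alpha\le2$, and $\nu=\alpha/4$. If $(a,B)$ is $\alpha$-adapted and $\mathcal C(\bar\theta)\le\varepsilon/\ell$, then*
$$a_+=a+B\bar u,\qquad B_+=\Big(144\,B^{-1}(I+\Lambda\bar P)^{-2}B^{-1}+\tfrac14I\Big)^{-1/2} \tag{13}$$
*is an $(\alpha/2)$-adapted frame.*

### 5.2 Minimizing the maximum

**Proposition 1.** *Under Assumption 1, with probability at least $1/2$ one can find $x\in X$ with $g(x)\le g^\circ+\varepsilon/8$, using $\widetilde{\mathcal O}(\kappa^2)$ packets and*

*(a) $\widetilde{\mathcal O}(\min\{\kappa^2,d^{1/3}\kappa^{2/3},d^{2/3}\})$ rounds, with $p=1$; or*

*(b) $\widetilde{\mathcal O}(\sqrt{L/\varepsilon}+\sqrt{d/p})$ rounds, with any $p\in\{1,\dots,d\}$, if Assumption 3 holds.*

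### 5.3 Rates for the constrained problem

We estimate $f_1(x_0),\dots,f_m(x_0)$ once and then bisect on the objective level $-b_0$. This is the usual level-set reduction; see [Lin et al., 2019] for its use with expectation constraints. It needs no multiplier bound. The next two statements are in the original units, and their budgets hold deterministically.

**Theorem 2 (Additive scalar work at low depth).** *Let Assumptions 1 and 2 hold and $\beta\in(0,1/2)$. There is an algorithm that returns an $\varepsilon$-solution of (1) with probability at least $1-\beta$, with*
$$N_{\rm seq}=\widetilde{\mathcal O}\big(\min\{\kappa^2,\ d^{1/3}\kappa^{2/3},\ d^{2/3}\}\big),\qquad Q_{\rm cmp}=\widetilde{\mathcal O}\Big(\frac{(d+m)M^2D^2+m\sigma^2}{\varepsilon^2}\Big).$$
*With vector queries it has the same depth and $Q_{\rm vec}=\widetilde{\mathcal O}((dM^2D^2+\sigma^2)/\varepsilon^2)$. The same bounds hold for an expected $\varepsilon$-solution.*

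**Theorem 3 (Smooth work–depth tradeoff).** *If Assumption 3 also holds, then for every $p\in\{1,\dots,d\}$ the accuracy guarantees of Theorem 2 are attained with*
$$N_{\rm seq}=\widetilde{\mathcal O}\Big(\sqrt{\frac{LD^2}{\varepsilon}}+\sqrt{\frac dp}\Big),\qquad Q_{\rm cmp}=\widetilde{\mathcal O}\Big(\frac{(d+mp)M^2D^2+m\sigma^2}{\varepsilon^2}\Big).$$
*The bound on $Q_{\rm vec}$ is unchanged.*

For $L>0$, the choice $p=\lceil d/(1+LD^2/\varepsilon)\rceil$ gives depth $\widetilde{\mathcal O}(1+\sqrt{LD^2/\varepsilon})$. The scalar work then exceeds the additive bound by only $\widetilde{\mathcal O}(mdM^2/(L\varepsilon))$. The choice $p=\lceil d/m\rceil$ gives additive work with an extra $\widetilde{\mathcal O}(\sqrt{\min\{d,m\}})$ rounds. An analogous square-root tradeoff for sampling rounds appears in [Haghtalab et al., 2025].

## 6 Scalar lower bound and sharpness

**Proposition 2 (The additive cost is necessary).** *Let $X$ be the ball of diameter $D$ centered at $x_0=0$, and let $\varepsilon\le c_0MD$ for a small universal $c_0>0$. Suppose an algorithm makes at most $Q_{\rm cmp}$ scalar queries and returns an expected $\varepsilon$-solution on every instance satisfying Assumptions 1 and 2. Then*
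$$Q_{\rm cmp}=\Omega\Big(\frac{(d+m)M^2D^2+m\sigma^2}{\varepsilon^2}\Big).$$
*This holds at any depth, and already for affine data with Slater margin $MD/16$.*

The term in $d$ comes from [Duchi et al., 2015], and the term $m\sigma^2/\varepsilon^2$ also appears in [Abronin et al., 2026b]. A standard change-of-measure argument adds the term $mM^2D^2/\varepsilon^2$, which persists when $\sigma=0$. Together with Theorem 2, this determines the scalar complexity up to logarithms.

**Table 1.** Orders for $\sigma\le MD$ and, in the smooth rows, $LD\asymp M$. Logarithms are omitted, as is the dependence of PB–ACGD-S on the Slater margin.

| Method | Regime | Scalar work | Depth |
|---|---|---|---|
| PB–ACGD-S | Lipschitz | $md\kappa^2$ | $d^{1/4}\kappa$ |
| Theorem 2 | Lipschitz | $(d+m)\kappa^2$ | $\min\{\kappa^2,d^{1/3}\kappa^{2/3},d^{2/3}\}$ |
| PB–ACGD-S | smooth | $md\kappa^2$ | $\sqrt\kappa$ |
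| Theorem 3 | smooth | $(d+m)\kappa^2+md\kappa$ | $\sqrt\kappa$ |
| Theorem 3 | smooth | $(d+m)\kappa^2$ | $\sqrt\kappa+\sqrt{\min\{d,m\}}$ |
| Proposition 2 (lower bound) | both | $(d+m)\kappa^2$ | any |

Since $d^{1/4}\kappa=(\kappa^2)^{1/4}(d^{1/3}\kappa^{2/3})^{3/4}$, the new nonsmooth depth is never larger, up to logarithms. It is polynomially smaller when $\kappa$ is polynomially separated from $d^{1/4}$.

For polynomially many first-order queries per round, [Bubeck et al., 2019] prove the depth lower bound $\widetilde\Omega(\min\{\kappa^2,\sqrt d\})$. The larger expression $\min\{\kappa^2,d^{1/3}\kappa^{2/3}\}$ is quoted as a lower bound in Section 9.4 of [Abronin et al., 2026b]. Bubeck et al. only conjecture the optimality of its second entry, so their theorem does not conflict with ours.

## 7 Conclusion

Querying the constraints one at a time costs $\widetilde\Theta((d+m)/\varepsilon^2)$ evaluations at fixed problem scales. In the nonsmooth regime this work is compatible with fewer rounds than were previously known even for vector feedback, and $\widetilde{\mathcal O}(d^{2/3})$ rounds always suffice. Both conclusions rest on the displacement term created by the half-step.

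## A Proofs and technical details

We use three classical facts. For the two matrix facts, see [Tropp, 2015].

- *Gaussian concentration.* If $h$ is $1$-Lipschitz and $w$ is standard Gaussian, then $\Pr(h(w)-\mathbb Eh(w)>t)\le e^{-t^2/2}$ for $t\ge0$.
- *Golden–Thompson inequality.* For symmetric $A,A'$, one has $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$.
- *Lieb's theorem.* For symmetric $A$, the map $A'\mapsto\operatorname{tr}\exp(A+\log A')$ is concave on positive definite matrices.

### A.1 Proof of Lemma 1

Convexity of $H_i$ is immediate. The inequality $\phi_i(\bar\theta+\tau(\theta-\bar\theta))\le(1-\tau)\phi_i(\bar\theta)+\tau\phi_i(\theta)$ gives $H_i\le\phi_i$.

Put $t=n/(A+n)\le\tau$ and $v=n^{-1}\sum_s\theta_s$. Then
$$\phi_i(\bar\theta+t(v-\bar\theta))\le\Big(1-\frac t\tau\Big)\phi_i(\bar\theta)+\frac t\tau\phi_i(\bar\theta+\tau(v-\bar\theta))=(1-t)\phi_i(\bar\theta)+tH_i(v).$$
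Multiply by $A+n$ and use $nH_i(v)\le\sum_sH_i(\theta_s)$. ∎

### A.2 Proof of Lemma 2

*Step 1: means.* By (3) and (6), $\mathbb E\widehat H_i^0=H_i(\theta^0)$. Let $\chi_z(\delta)=\mathbb E_wg_i(Y(c;z,w+\delta))$. Since $Y(c+\tau(\theta-\theta^0);z,w)=Y(c;z,w+\delta)$,
$$H_i(\theta)=H_i(\theta^0)+\tau^{-1}\mathbb E_z[\chi_z(\delta)-\chi_z(0)]. \tag{14}$$
A change of variables in the Gaussian integral gives
$$\chi_z(\delta)=\mathbb E_w[g_i(Y(c;z,w))\,\omega],\qquad\nabla\chi_z(\delta)=\mathbb E_w[g_i(Y(c;z,w))\,\omega\,(w-\delta)].$$
Also $\mathbb E_w(\omega-1)=0$ and $\mathbb E_w[\omega(w-\delta)]=0$, so the evaluation at $w'$ contributes nothing to the means in (7). Hence
$$\mathbb E[\Delta_i(\omega-1)\mid z]=\chi_z(\delta)-\chi_z(0),\qquad\mathbb E[\widehat\gamma_i\mid z]=R\nabla\chi_z(\delta).$$
Equation (14) and its derivatives in $u$ and $P$ prove unbiasedness of (7). The case $\theta=\theta^0$ then proves it for (8).

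*Step 2: the likelihood ratio.* Write $\delta=\delta_0+Ez$, where $\delta_0$ and $E$ are deterministic and $\|\delta_0\|+\|E\|_F\le r\le1/16$. Then
$$\mathbb E\omega^8=\mathbb Ee^{28\|\delta\|^2}\le e^{56r^2}\det(I-112E^\top E)^{-1/2}\le e^{56r^2}(1-112r^2)^{-1/2}\le2.$$
The $L^{16}$ norm of $\|\delta\|$ is at most $Cr$, so $\|\log\omega\|_{L^8}\le Cr$. From $|\omega-1|\le|\log\omega|(1+\omega)$ we obtain $\|\omega-1\|_{L^4}\le Cr$.

*Step 3: second moments.* Condition on $\xi$ and put $\mathsf M=\mathsf M_i(\xi)+2$, so that $\mathbb E\mathsf M^2\le9$. For fixed $z$, the variable $R\Delta_i$ is a centered, $2\sqrt2\,\mathsf M$-Lipschitz function of $(w,w')$. Thus $\|R\Delta_i\|_{L^8}\le C\mathsf M$.

For a unit vector $e$,
$$\|\widehat\Gamma_ie\|\le\tfrac12|R\Delta_i|\,\omega\,\big(\|w-\delta\|\,|\langle z,e\rangle|+\|z\|\,|\langle w-\delta,e\rangle|\big).$$
The two vector norms on the right are at most $C\sqrt d$ in $L^8$, and the two inner products are at most $C$ in $L^8$. Hölder's inequality, followed by integration in $\xi$, gives $e^\top\mathbb E\widehat\Gamma_i^2e\le Cd$. The same argument gives $\mathbb E\|\widehat\gamma_i\|^2\le Cd$.

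Since $r\le4R\tau$,
$$\mathbb E\big[\Delta_i^2(\omega-1)^2/\tau^2\big]\le Cr^2/(R\tau)^2\le C.$$
For (8), Hölder's inequality likewise gives $\mathbb E\langle R\Delta_iw,u-u^0\rangle^2\le C$. Finally,
$$\|Y(\bar\theta;z,w)-x_0\|\le1+2\|\bar Pz\|+2\|w\|/R,$$
$$\tau^{-1}\|Y(c;z,w)-Y(\bar\theta;z,w)\|\le4+2\|(P^0-\bar P)z\|.$$
Both right sides have second moment at most $C$ and are independent of $\xi',\xi''$. Hence $\mathbb E(\widehat H_i^0)^2\le C$.

*Step 4: linearization error.* For $\lambda=0$ and $B=I$, we have $\nabla_u\phi_i=\mathbb E\nabla f_i(a+u+w/R)$. If $\|w\|<R$, the argument lies in the interior of $\mathcal D$ for every $u\in U$. The complementary event has probability at most $e^{-\ell}$. Therefore
$$\|\nabla_u\phi_i(\theta)-\nabla_u\phi_i(\theta')\|\le L\|u-u'\|+2e^{-\ell}\qquad(\theta,\theta'\in\Theta).$$
Integrate along the segment from $c$ to $c+\tau(\theta-\theta^0)$, divide by $\tau$, and use $\|u-u^0\|\le2$. ∎

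### A.3 Proof of Lemma 3

The two sums in (10) have means $\sum_iy_i'\nabla l_i$ and $\sum_iy_i''\nabla l_i$. Since $y_i\le2y_i^0+2(\sqrt{y_i}-\sqrt{y_i^0})^2$, we have $\sum_iy_i''\le2\sqrt{p/d}$.

Consider $\gamma$. Each single-probe term has weight $y'_{I_j}/y^0_{I_j}\le2$, hence second moment at most $Cd$. By Minkowski's inequality, each sweep term has second moment at most $Cd(\sum_iy_i'')^2\le Cp$. The terms are independent and $\|\mathbb E\gamma\|\le2$, so
$$\mathbb E\|\gamma\|^2\le4+Cd/d+Cp/p\le C.$$
The same calculation applies to the vector $\Gamma e$ for each unit $e$. ∎

### A.4 Proof of Lemma 4

*Part (a).* Nonexpansiveness of the projection gives, over one phase,
$$\eta\sum_t\langle\gamma_t,u_t-u'\rangle\le\tfrac12\|u^0-u'\|^2-\tfrac12\|u^{\rm e}-u'\|^2+\tfrac{\eta^2}2\sum_t\|\gamma_t\|^2.$$
For $u^+=(u^0+u^{\rm e})/2$, the parallelogram law yields
$$\tfrac12\|u^0-u'\|^2-\tfrac12\|u^{\rm e}-u'\|^2=\|u^0-u'\|^2-\|u^+-u'\|^2-\tfrac14\|u^{\rm e}-u^0\|^2.$$
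Sum over phases and put $e_t=\gamma_t-\mathbb E_t\gamma_t$. The bracket in (a) is at most
$$1+\tfrac{\eta^2}2\sum_t\|\gamma_t\|^2-\eta\sum_t\langle e_t,u_t\rangle+\eta\Big\|\sum_te_t\Big\|.$$
Its expectation is at most $1+\eta^2TV/2+\eta\sqrt{TV}\le2+\eta^2TV$.

*Part (b), Step 1: one slot.* The identity $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$ implies
$$e^{\pm\psi(G)}\preceq I\pm G+G^2/2 \tag{15}$$
for symmetric $G$. Let $\Psi(Z)=\log\operatorname{tr}e^Z$. By Golden–Thompson and (15), slot $t$ increases $\Psi$ by at most $\eta\langle\rho_t,G_t\rangle+\frac{\eta^2}2\langle\rho_t,G_t^2\rangle$.

*Step 2: one half-step.* Put
$$h=\|(\rho^{\rm e})^{1/2}-(\rho^0)^{1/2}\|_F^2=2-2\operatorname{tr}\big((\rho^0)^{1/2}(\rho^{\rm e})^{1/2}\big).$$
For $Z^+=(Z^0+Z^{\rm e})/2$, Golden–Thompson gives
$$2\Psi(Z^+)\le\Psi(Z^0)+\Psi(Z^{\rm e})+2\log(1-h/2).$$
Thus $2[\Psi(Z^+)-\Psi(Z^0)]+h\le\Psi(Z^{\rm e})-\Psi(Z^0)$.

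After the last half-step, the state is $\frac12\sum_t\psi(\eta G_t)$. Sum over phases, using $\Psi\ge\lambda_{\max}$ and $\Psi(0)=\log q$:
$$\lambda_{\max}\Big(\sum_t\psi(\eta G_t)\Big)+\sum_kh_k\le2\log q+\eta\sum_t\langle\rho_t,G_t\rangle+\frac{\eta^2}2\sum_t\langle\rho_t,G_t^2\rangle. \tag{16}$$

*Step 3: passage to the means.* This step follows [Minsker, 2018]. Let $\Xi_t=\sum_{s\le t}(\eta\mathbb E_sG_s-\psi(\eta G_s))$. By $\log A\preceq A-I$ and (15),
$$\log\mathbb E_te^{-\psi(\eta G_t)}\preceq-\eta\mathbb E_tG_t+\tfrac12\eta^2VI.$$
Lieb's theorem, Jensen's inequality, and monotonicity of the trace exponential give
$$\mathbb E_t\operatorname{tr}e^{\Xi_t}\le\operatorname{tr}\exp\big(\Xi_{t-1}+\eta\mathbb E_tG_t+\log\mathbb E_te^{-\psi(\eta G_t)}\big)\le e^{\eta^2V/2}\operatorname{tr}e^{\Xi_{t-1}}.$$
Consequently $\mathbb E\lambda_{\max}(\Xi_T)\le\log q+\eta^2TV/2$. Finally,
$$\lambda_{\max}\Big(\eta\sum_t\mathbb E_tG_t\Big)\le\lambda_{\max}\Big(\sum_t\psi(\eta G_t)\Big)+\lambda_{\max}(\Xi_T).$$
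Insert (16) and take expectations. Since $\rho_t$ is $\mathcal F_{t-1}$-measurable, (b) follows. ∎

### A.5 Proof of Theorem 1

*Step 1: budgets.* Each phase executes at least one slot and uses one round. With the safeguard there are at most $\min\{T,5K\ell^3\}$ phases. Each bank has at most $1+T/K$ packets, so the total is at most $T+5\ell^3T\le6\ell^3T$.

We now analyze the run without the safeguard, on the extended data of Section 2.3. Step 5 shows that the safeguard is unlikely to act.

*Step 2: conditional moments.* Let $\mathcal F_t$ be generated by the packets consumed in slots $1,\dots,t$. The state and all stopping decisions depend only on consumed packets. Given the start of a phase, the packets of its bank are independent. Hence, given $\mathcal F_{t-1}$, the packet of slot $t$ has the law in Definition 3.

In the first slot of a phase, $(\theta_t,y_t)=(\theta^0,y^0)$. In any later slot we have $\mathfrak m\le1/K$ and $S\ge2$, and the latter implies $\tau\le S/A\le1/K$. Since $\|P\|,\|P^0\|\le1$,
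$$\|P-P^0\|_F\le2\|P^{1/2}-(P^0)^{1/2}\|_F.$$
In case (i), therefore, $r\le3RK^{-3/2}\le3/64$, and (9) holds. In both cases, $\|\sqrt{y_t}-\sqrt{y^0}\|^2\le1/K\le\sqrt{p/d}$. Lemmas 2 and 3 thus apply in every slot.

Write $H_{t,i}$ and $l_{t,i}$ for the secant functions and tangents of slot $t$. They satisfy
$$l_{t,i}\le H_{t,i}\le\phi_i\le\Phi\ \text{ on }\Theta,\qquad H_{t,i}(\theta_t)\le l_{t,i}(\theta_t)+\varepsilon/\ell^4. \tag{17}$$
Indeed, the last error is zero in case (i) and at most $L/(2K^2)+4e^{-\ell}\le\varepsilon/\ell^4$ in case (ii).

*Step 3: three regret bounds.* Apply Lemma 4(a) to $u$. Apply Lemma 4(b) twice:

- with $G_t=\operatorname{diag}(W(P_t)-\Gamma_t,\,0)$, for which $\rho_t=\operatorname{diag}(P_t,\,1-\operatorname{tr}P_t)$;
- with $G_t=\operatorname{diag}(\widehat H_{t,0},\dots,\widehat H_{t,m})$, for which $\rho_t=\operatorname{diag}(y_t)$.

In all three applications $V\le C$, because $\|W(P)\|\le10^4$. Let $\mathcal R$ be the sum of the three brackets. Since $\eta^2T=1$, we have $\mathbb E\mathcal R+2\le\ell$ for large $C_0$.

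Let $\mathfrak m_k$ be the displacement at the end of phase $k$, before the half-step. For every index $j$ and every $\theta'\in\Theta$, the terms $\sum_iy_{t,i}l_{t,i}(\theta_t)$ cancel between the primal and dual regrets. This leaves
$$\mathcal R\ge\eta\sum_t\Big[l_{t,j}(\theta_t)-\sum_iy_{t,i}l_{t,i}(\theta')+\langle W(P_t),P'-P_t\rangle\Big]+\frac14\sum_k\mathfrak m_k. \tag{18}$$

*Step 4: the certificate.* The output is $\bar\theta=T^{-1}\sum_t\theta_t$. Each phase has $n/(A+n)\le\tau$, so Lemma 1 telescopes to
$$\sum_tH_{t,j}(\theta_t)\ge T\phi_j(\bar\theta).$$
Operator convexity of the matrix inverse gives
$$\begin{aligned}\sum_t\langle W(P_t),P'-P_t\rangle&=\nu\sum_t\Big[\tfrac1d\operatorname{tr}\big((I+\Lambda P_t)^{-1}(I+\Lambda P')\big)-1\Big]\\&\ge T\nu\Big[\tfrac1d\operatorname{tr}\big((I+\Lambda\bar P)^{-1}(I+\Lambda P')\big)-1\Big].\end{aligned}$$
A similar averaging step certifies John ellipsoids in [Cohen et al., 2019].

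Insert these bounds and (17) into (18), and maximize over $j$ and $\theta'$. Since $\sqrt T\varepsilon/\ell^4\le2$,
$$\sqrt T\,\mathcal C(\bar\theta)+\frac14\sum_k\mathfrak m_k\le\mathcal R+2. \tag{19}$$
Both terms on the left are nonnegative. By Markov's inequality, their sum is at most $\ell^3$ with probability at least $1-\ell^{-2}$. On this event $\mathcal C(\bar\theta)\le\varepsilon/\ell$.

*Step 5: the safeguard.* On the same event, at most $4K\ell^3$ phases end with $\mathfrak m_k>1/K$. Every other phase, apart from the first and last, has $n=S\ge A/(2K)$ and multiplies $A$ by at least $1+1/(2K)$. There are at most $3K\log T$ such phases. The total is at most
$$4K\ell^3+3K\log T+2\le5K\ell^3.$$

Every query point other than $x_0$ has the form $Y(\theta;z,w)$, with $\theta\in\Theta$ and fresh Gaussian vectors. Its distance from $X$ is at most $2\|Pz\|/\ell+2\|w\|/(\ell\sqrt d)$. By Gaussian concentration, this exceeds $1$ with probability at most $2e^{-\ell}$. Even without the safeguard there are at most $3T^2d(m+2)$ such points. For large $C_0$, all of them lie in $\mathcal D$ with probability at least $1-\ell^{-2}$.

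On the intersection of the two events, the runs with and without the safeguard coincide. This intersection has probability at least $1-2\ell^{-2}\ge1-1/(2\ell)$. ∎

### A.6 Proof of Lemma 5

By (13), $a_+\in X$ and $0\prec B_+\preceq2I$. Put $u^\circ=B^{-1}(x^\circ-a)\in U$, and note that $\mathcal C(\bar\theta)\le\alpha/8$.

*Step 1: the smoothed value.* For $\theta'=(\frac78u^\circ,0)$,
$$Y(\theta';z,w)=\tfrac18(a+8Bw/R)+\tfrac78x^\circ.$$
Convexity gives $\Phi(\theta')\le g^\circ+\alpha/8$. The trace in (12) is nonnegative, so
$$\Phi(\bar\theta)\le g^\circ+\alpha/8+\nu+\alpha/8=g^\circ+\alpha/2. \tag{20}$$

Since $\lambda R=\Lambda$, the vector $Y(\bar\theta;z,w)$ is Gaussian with mean $a_+$ and covariance $R^{-2}B(I+\Lambda^2\bar P^2)B$. By (13),
$$64B_+^2\preceq\tfrac{64}{144}B(I+\Lambda\bar P)^2B\preceq B(I+\Lambda^2\bar P^2)B.$$
Hence $Y(\bar\theta;z,w)$ is distributed as $a_++8B_+w/R$ plus an independent centered Gaussian vector. Jensen's inequality and (20) give
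$$\max_i\mathbb Eg_i(a_++8B_+w/R)\le g^\circ+\alpha/2.$$

*Step 2: a rank-one comparator.* Let $e=u^\circ-\bar u=B^{-1}(x^\circ-a_+)$, so $\|e\|\le2$. Take
$$\theta'=\big(\tfrac7{16}(u^\circ+\bar u),\ \tfrac14ee^\top\big)\in\Theta.$$
Then
$$Y(\theta';z,w)=\tfrac18(a+8Bw/R)+\tfrac78\Big[\tfrac12(x^\circ+a_+)+t\,(x^\circ-a_+)\Big],\qquad t=\frac{2\langle e,z\rangle}{7\ell}.$$
By (5), (20), and convexity, $g\le g^\circ+\alpha/2$ on the segment $[a_+,x^\circ]$. The point in square brackets is within distance $(|t|-\frac12)_+$ of that segment. The centered Gaussian $t$ has standard deviation at most $1/\ell$, so
$$\mathbb E\big(|t|-\tfrac12\big)_+\le e^{-\ell}\le\varepsilon/\ell\le\alpha/8.$$
It follows that $\Phi(\theta')\le g^\circ+\alpha$.

*Step 3: localization.* Put $J=(I+\Lambda\bar P)^{-1}\preceq I$. Use this comparator in (12), together with $\Phi(\bar\theta)\ge g^\circ$:
$$\frac\alpha4\Big[\frac{\Lambda}{4d}\,e^\top Je-1\Big]\le\alpha+\frac\alpha8.$$
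Thus $\|Je\|^2\le e^\top Je\le22d/\Lambda$. Finally,
$$\|B_+^{-1}(x^\circ-a_+)\|^2=144\|Je\|^2+\tfrac14\|x^\circ-a_+\|^2\le\frac{144\cdot22}{10^4}+\frac14<1.\qquad∎$$

### A.7 Proof of Proposition 1

*Fixed frame.* Take $(a,B)=(x_0,I)$, $\lambda=\nu=0$, and $R=\ell\sqrt d/\varepsilon$. Then $U=X-x_0$ and
$$g(x_0+u)\le\Phi(\theta)\le g(x_0+u)+\varepsilon/\ell.$$
Thus $\mathcal C(\bar\theta)\le\varepsilon/\ell$ implies $g(x_0+\bar u)\le g^\circ+2\varepsilon/\ell\le g^\circ+\varepsilon/8$.

Theorem 1(ii), with $K=\ell^2\sqrt{L/\varepsilon}+\sqrt{d/p}$, proves (b).

For $p=1$, Theorem 1(i), with $K=16R^{2/3}+\sqrt d$, gives depth $\widetilde{\mathcal O}(\min\{\kappa^2,d^{1/3}\kappa^{2/3}+\sqrt d\})$. If $\sqrt d>d^{1/3}\kappa^{2/3}$, then $\kappa<d^{1/4}$, and so $\kappa^2<d^{1/3}\kappa^{2/3}$. The term $\sqrt d$ can therefore be dropped.

*Adaptive frame.* Take $p=1$, $\lambda=1/\ell$, $R=\ell\Lambda$, and $K=16R^{2/3}\ge\sqrt d$. The frame $(x_0,I)$ is $2$-adapted, because $g(x_0)\le g^\circ+1$ and $8\sqrt d/R\le1$.

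For $\alpha=2,1,\frac12,\dots$, as long as $\alpha>\varepsilon/8$, run Algorithm 1 with $\nu=\alpha/4$ and update the frame by (13). There are at most $\ell$ runs, and each has $\alpha\ge8\varepsilon/\ell$. Formula (13) always produces a frame, so the budgets of Theorem 1 hold even after a failed run. The total depth is $\widetilde{\mathcal O}(d^{2/3})$.

With probability at least $1/2$, all runs succeed. By Lemma 5, the last frame $(a,B)$ is then $(\varepsilon/8)$-adapted, and Jensen's inequality gives $g(a)\le g^\circ+\varepsilon/8$. Choosing the better of the two constructions proves (a). ∎

### A.8 Proofs of Theorems 2 and 3

Work in normalized units and put $\epsilon=\varepsilon/8$. We use the median-of-means estimator. By the Chebyshev and Hoeffding inequalities, $\mathcal O((1+v/\epsilon^2)\log(1/\beta'))$ independent samples of variance at most $v$ estimate their mean within $\epsilon$, with probability at least $1-\beta'$.

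*Step 1: constraint offsets.* In one round, estimate every $f_i(x_0)$, $i\ge1$, within $\epsilon$. Let $b_i$ be the estimate clipped to $[-1,1]$. If the estimates are accurate, then
$$f_i\le g_i+\epsilon\ \text{ on }X,\qquad g_i(x^\star)\le\epsilon\qquad(i\ge1). \tag{21}$$
For the first inequality, feasibility gives $f_i(x_0)\le1$, so clipping preserves $b_i\ge f_i(x_0)-\epsilon$. For the second, either $b_i\le f_i(x_0)+\epsilon$, or $b_i=-1$ and $g_i(x^\star)\le\|x^\star-x_0\|-1\le0$.

*Step 2: testing a level.* For $t\in[-1,1]$, set $b_0=-t$. Run $\mathcal O(\log(\ell/\beta))$ independent copies of Proposition 1 in parallel. In one further round, estimate every $g_i$ at every output $x$ within $\epsilon$. This uses the differences $F_i(x,\xi)-F_i(x_0,\xi)$, whose variance is at most $1$. Accept $t$ if some output has all its estimates at most $3\epsilon$, and keep that output as the witness.

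There will be $\mathcal O(\log(1/\varepsilon))$ tests. By a union bound, with probability at least $1-\beta$, all estimates are accurate and each test contains a successful copy. We work on this event.

Let $t^\star=f_0(x^\star)-f_0(x_0)\in[-1,1]$. If $t\ge t^\star$, then $g^\circ\le g(x^\star)\le\epsilon$ by (21), so $t$ is accepted. Any witness satisfies $g\le4\epsilon$.

*Step 3: bisection.* Test $t=1$, which is accepted, and start from $[t_-,t_+]=[-1,1]$. An accepted midpoint replaces $t_+$, and a rejected midpoint replaces $t_-$. Throughout, $t_-\le t^\star$ and $t_+$ has a witness. Stop when $t_+-t_-\le\epsilon$, and return the witness $\widehat x$ of $t_+$. Then
$$f_0(\widehat x)-f_0(x^\star)=g_0(\widehat x)+t_+-t^\star\le5\epsilon,\qquad f_i(\widehat x)\le5\epsilon\quad(i\ge1).$$
Hence $\widehat x$ is an $\varepsilon$-solution. Outside the good event, return $x_0$ if there is no witness.

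*Step 4: costs.* The procedure calls Proposition 1 polylogarithmically often, so it uses $\widetilde{\mathcal O}(\kappa^2)$ packets. Each costs $\mathcal O(d+mp)$ scalar queries or $\mathcal O(d)$ vector queries. The offsets and tests add $\widetilde{\mathcal O}(m(1+\sigma^2)/\varepsilon^2)$ scalar queries or $\widetilde{\mathcal O}((1+\sigma^2)/\varepsilon^2)$ vector queries. Undoing the normalization gives the stated bounds.

Both error measures are at most $MD$ everywhere on $X$. Running the procedure with accuracy $\varepsilon/2$ and $\beta=\varepsilon/(2MD)$ therefore gives an expected $\varepsilon$-solution. ∎

### A.9 Proof of Proposition 2

Normalize $M=D=1$.

*Step 1: the dimension term.* Proposition 1 of [Duchi et al., 2015] concerns linear losses on a Euclidean ball whose random slopes have second moment at most one. It shows that any method using $Q$ paired evaluations has worst-case expected error at least a universal multiple of $\min\{1,\sqrt{d/Q}\}$ times the radius. Adding the constant constraints $F_i\equiv-1$ gives $Q_{\rm cmp}=\Omega(d/\varepsilon^2)$.

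*Step 2: two families.* Write $s$ for the first coordinate of $x$. Let $F_0=-s$ and $h=20\varepsilon\le1/32$. For $j\in\{0,\dots,m\}$ and standard Gaussian $\xi_i$, define instance $j$ of each family by
$$\text{(I)}\quad F_i=\tfrac s2-\tfrac18+h\mathbf 1_{\{i=j\}}+\sigma\xi_i,\qquad\text{(II)}\quad F_i=\big(\tfrac12+8h\mathbf 1_{\{i=j\}}+\tfrac12\xi_i\big)s-\tfrac18\qquad(i\ge1).$$
Family (I) is needed only when $\sigma>0$. All instances satisfy Assumptions 1 and 2, and $f_i(0)\le-1/16$ for $i\ge1$. In either family, the optimal first coordinate $s^\star$ equals $1/4$ for $j=0$ and is at most $1/4-2h$ for $j\ge1$.

*Step 3: testing.* The active constraint has slope at least $1/2$. An expected $\varepsilon$-solution therefore satisfies $\mathbb E(s^\star-\widehat s)\le\varepsilon$ and $\mathbb E[\widehat s-s^\star]_+\le2\varepsilon$. Hence $\mathbb E|\widehat s-s^\star|\le5\varepsilon=h/4$.

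By Markov's inequality, the event $\{\widehat s>1/4-h\}$ has probability at least $3/4$ on instance $0$ and at most $1/4$ on instance $j\ge1$. Pinsker's inequality shows that the divergence between the two transcript laws is at least $1/2$.

Only queries to component $j$ distinguish these instances. Each such reply is a function of the query and of one Gaussian offset or slope. It contributes divergence at most $h^2/(2\sigma^2)$ in (I) and $128h^2$ in (II). By the chain rule, the expected number of queries to component $j$ on instance $0$ is at least $\sigma^2/h^2$ in (I) and $1/(256h^2)$ in (II).

Summing over $j$ gives the bounds $\Omega(m\sigma^2/\varepsilon^2)$ and $\Omega(m/\varepsilon^2)$. The largest of the three lower bounds is at least a third of their sum. ∎

## B Open questions and limitations

1. The work in Theorem 2 is optimal up to logarithms. We do not prove that its depth is optimal at that work.
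2. We do not know whether smooth problems admit additive work and depth $\widetilde{\mathcal O}(1+\sqrt{LD^2/\varepsilon})$ together when $\min\{d,m\}\gg LD^2/\varepsilon$.
3. The logarithmic factors are large and have not been optimized. The depth bounds of PB–ACGD-S contain none.
4. Depth counts oracle rounds. The slots within a phase are sequential computations, each involving a projection onto $U$ and matrix functions of order $d$.
5. The $d^{2/3}$ bound uses an oracle neighborhood of radius $D$. This is less than [Abronin et al., 2026a] require for acceleration, but more than [Abronin et al., 2026b] require. In the fixed-frame constructions, which give the other two nonsmooth bounds and Theorem 3, the queries stay within $\varepsilon/M$ of $X$ with high probability.
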